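\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\overline{\mathbb{P}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\HS}{\mathrm{HS}}
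\allowdisplaybreaks

\begin{document}

\title{\bf A Critical Schatten Exponent for the Existence of Optimal Controls for Infinite Dimensional Non-Markovian Stochastic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relationships between the maximum principle and dynamic programming for stochastic evolution equations with random coefficients hold along an optimal pair adapted to a given Brownian filtration. We ask whether such a pair exists for at least one initial state. We study linear systems with a bounded control operator $B$, additive noise, a quadratic control cost, and a random, possibly nonconvex, terminal cost with bounded first and second derivatives. We prove three results. (1). Suppose that the free dynamics is a unitary group commuting with $BB^*$. If $B$ belongs to the Schatten class $\cS_4$, then there is a unique optimal control for almost every initial state with respect to explicit Gaussian measures, and hence for a dense set of initial states. (2). In the same class of systems, if $B$ is compact with singular values at least $cj^{-s}$ for some $s<1/4$, then there is a smooth terminal cost for which no initial state has an optimal control. Thus the exponent $4$ cannot be increased. (3). The same failure occurs for the wave equation in every dimension and for the heat equation in dimension at least three, with controls acting on the whole domain.
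\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93E20, 49J55, 60H15.

\medskip

\noindent{\bf Key Words:} existence of optimal controls; strong formulation; random coefficients; maximum principle; dynamic programming; Schatten classes.

\section{Introduction}

Pontryagin's maximum principle (PMP) and Bellman's dynamic programming principle (DPP) meet along an optimal trajectory, where the adjoint state is, up to sign, a generalized gradient of the value function (see \cite[Chapter 5]{YZ}). For stochastic evolution equations this link was established in \cite{CL,HLT,SW}. L\"u and Gao \cite{LG} extended it to random coefficients. Since such coefficients live on a given probability space, they use controls adapted to the filtration of a given Brownian motion. Their Theorems 3.2--3.4 start from an optimal pair. Their derivation of the stochastic Hamilton--Jacobi--Bellman equation (Proposition 2.2) assumes an optimal control for every initial datum. This raises the following question.

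\smallskip

{\bf Problem (E).} Suppose that the data are smooth, and that the control enters the drift linearly and the cost quadratically. Is there any initial state for which an optimal pair exists?

\smallskip

The usual existence theories do not answer it. Compactness methods \cite{BS,ENJ} yield a control on an enlarged probability space. On a fixed space one can use convexity of the cost \cite[Chapter 2]{YZ} or, for Markovian systems, regularity of the value function \cite{FSW}. Generic existence theorems in the spirit of \cite{BT} need a parameter rich enough to distinguish controls, whereas an initial state is a single deterministic vector. The closest positive result known to us is due to Cardaliaguet and Souganidis \cite{CS}. They obtain optimal trajectories in $\mathbb R^d$, for random costs and Hamiltonians quadratic in the momentum, from a continuity equation with bounded density. On the negative side, the basic obstruction to adaptedness is Tsirelson's example \cite{Ts}. Related phenomena occur in partially observed control \cite{BKR} and in the control of martingales \cite{CR}.

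We show that in infinite dimensions the answer depends on the singular values of the control operator $B$. Suppose that the free dynamics is a unitary group commuting with $BB^*$. If $B\in\cS_4$, then for every terminal cost with bounded first and second derivatives there is a dense set of initial states with a unique optimal control (Theorem \ref{th-ex}). If the singular values are at least $cj^{-s}$ with $s<1/4$, then one smooth terminal cost leaves every initial state without an optimal control (Corollary \ref{cor-unitary}). The latter result follows from a criterion for general semigroups (Theorem \ref{th-non}), which also covers wave equations, and heat equations in dimension at least three.

Several tools in the proofs are borrowed. Our entropy bound adapts the flow interchange technique of \cite{MMS}. Our count of dyadic scales is a variant of the logarithmic estimates of \cite{CD}; see \cite{AF} for flows on Wiener space. The chain of signs in Section \ref{sec-non} is a discrete form of Tsirelson's construction.

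\smallskip

We now fix the notation. Let $T>0$, and let $(\Omega,\cF,\Prob)$ be the canonical space of a one dimensional or cylindrical Brownian motion $W$, with first coordinate $W^1$. Let $\mathbf F=\{\cF_t\}_{t\in[0,T]}$ be its augmented natural filtration. We realize $\E_t=\E(\cdot\,|\cF_t)$ as integration over the increments after time $t$, so that it preserves joint measurability in parameters.

Let $H$ and $K$ be real separable Hilbert spaces. We write $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. The Schatten class $\cS_p$ consists of the compact operators whose singular values are in $\ell^p$. The Gaussian measure with mean $x$ and covariance $Q$ is $\cN(x,Q)$. The letters $\cC$ and $c$ denote generic positive constants.

Let $A$ generate a $C_0$-semigroup $S(\cdot)$ on $H$, let $B\in\mathcal L(K;H)$, and put $M=BB^*$. Let $b$ be an adapted, square integrable process of Hilbert--Schmidt operators into $H$. For $u$ in the space $\cU=L^2_{\mathbb F}(0,T;K)$ of adapted square integrable processes, consider the mild solution of
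\begin{equation}\label{system}
dX(t)=\big(AX(t)+Bu(t)\big)dt+b(t)dW(t),\qquad X(0)=x\in H,
\end{equation}
and the cost functional
\begin{equation}\label{cost}
\cJ(x;u)=\E\Big(\frac12\int_0^T|u(t)|^2dt+h(X(T))\Big).
\end{equation}
The first of the following assumptions is always in force. The second is used only where stated.

\smallskip

{\bf (S1)} {\it The function $h:\Omega\times H\to\mathbb R$ is $\cF_T\otimes\mathcal B(H)$-measurable, $\E|h(0)|<\infty$, and $h(\omega,\cdot)\in C^2(H)$. There is a constant $L$ such that $|h_x|\le L$ and $\|h_{xx}\|\le L$.}

\smallskip

{\bf (S2)} {\it $S(\cdot)$ is a unitary group which commutes with $M$.}

\smallskip

Condition {\bf (S2)} holds for every $B$ when $A=0$.

\smallskip

{\bf Problem (OP).} Given $x\in H$, find $\bar u\in\cU$ such that $\cJ(x;\bar u)=V(0,x):=\inf_{u\in\cU}\cJ(x;u)$.

\smallskip

Such a $\bar u$ is called an {\it optimal control}. The results also hold when the controls take values in a sufficiently large ball, as in the setting of \cite{LG}; see Remark \ref{rm-ball}.

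Section \ref{sec-ex} proves existence, and Section \ref{sec-non} proves nonexistence. Section \ref{sec-exam} treats Schr\"odinger, wave and heat equations. The Appendix contains two Gaussian estimates.

\section{Existence of optimal controls for Problem (OP)}\label{sec-ex}

This section proves the following result.

\begin{theorem}\label{th-ex}
Let {\bf (S1)}--{\bf (S2)} hold and let $B\in\cS_4$. For every $x_0\in H$, {\bf Problem (OP)} has exactly one optimal control for $\cN(x_0,M^2)$-almost every $x$. In particular, this is the case for a dense set of initial states.
\end{theorem}

\begin{remark}
By the PMP, an optimal control acts on the state through $M$ applied to the adjoint state. The range of $M$ is the Cameron--Martin space of $\cN(0,M^2)$, and this measure exists on $H$ exactly when $B\in\cS_4$.
\end{remark}

\subsection{Preliminaries}

We begin with a form of the PMP for nearly optimal controls. It does not need {\bf (S2)}.

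\begin{lemma}\label{lm-pmp}
For $x\in H$ and $u\in\cU$, define the adjoint state $p(t)=-\E_t\big(S(T-t)^*h_x(X(T))\big)$. Then
$$
\E\int_0^T|u(t)-B^*p(t)|^2dt\le\cC\big(\cJ(x;u)-V(0,x)\big).
$$
In particular, an optimal control equals $B^*p$. It is therefore bounded, and is determined by $X(T)$.
\end{lemma}

\begin{proof}
The gradient of $\cJ(x;\cdot)$ in $\cU$ is $u-B^*p$. By {\bf (S1)}, it is Lipschitz in $u$ with a constant $\Lambda$ independent of $x$. A gradient step of size $1/\Lambda$ lowers the cost by at least $|u-B^*p|_{\cU}^2/(2\Lambda)$.
\end{proof}

Replacing $h$ by $h\big(\cdot+\int_0^TS(T-t)b(t)dW(t)\big)$ preserves {\bf (S1)} and removes the noise from \eqref{system}. This change is reversible, so we take $b=0$ in all proofs. Subtracting $h(\omega,0)$ does not change the optimal controls.

For the rest of this section, assume the hypotheses of Theorem \ref{th-ex}. Write $B=M^{1/2}O$, where $O$ is a partial isometry onto $H_0=\overline{\operatorname{Ran}M}$. By {\bf (S2)},
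$$
S(T-t)B=M^{1/2}O_t,\qquad O_t=S(T-t)O.
$$
The map $O_t:K\to H_0$ is a contraction with the isometric right inverse $O_t^*$. Take $O_tu(t)$ as the new control and $S(T)(x-x_0)$ as the new initial state, and replace $h$ by $h(S(T)x_0+\cdot)$ on $H_0$. Since $S(T)$ preserves $\cN(0,M^2)$, we may assume that
\begin{equation}\label{reduced}
A=0,\quad b=0,\quad x_0=0,\quad h(0)=0,\quad K=H,\quad B=M^{1/2},\quad Me_i=m_ie_i.
\end{equation}
Here $\{e_i\}$ is an orthonormal basis of $H$, $m_1\ge m_2\ge\dots>0$, and $\sum_im_i^2<\infty$.

Put $\mu=\cN(0,M^2)$. Let $\Pi_N$ be the orthogonal projection onto $H_N=\operatorname{span}\{e_1,\dots,e_N\}$, and let $\mu_N$ be the image of $\mu$ under $\Pi_N$. If $H$ is finite dimensional, we read $H_N=H$ and $m_{N+1}=0$ for $N\ge\dim H$.

For $u\in\cU$, the conditional cost with the control frozen is
$$
F_t(y;u)=\E_t\Big(\frac12\int_t^T|u|^2ds+h\Big(y+\int_t^TBu\,ds\Big)\Big),\qquad y\in H.
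$$
Its first and second derivatives in $y$ are bounded by $L$. We use the DPP in the following form (compare \cite[Theorem 2.1 and Proposition 2.1]{LG}).

\begin{lemma}\label{lm-dpp}
For each $t$, the value function $V(t,y)=\operatorname{ess\,inf}_uF_t(y;u)$ has a version which is $L$-Lipschitz in $y$. For each $u\in\cU$, almost surely $V(t,\cdot)\le F_t(\cdot;u)$ on $H$. Along any state process, $\frac12\int_0^t|u|^2ds+V(t,X(t))$ is a submartingale.
\end{lemma}

\begin{proof}
Define $V(t,\cdot)$ on a countable dense set and extend it by the Lipschitz bound. This gives the first two claims. Approximation by simple random variables gives $V(t,X(t))=\operatorname{ess\,inf}_vF_t(X(t);v)$. Controls can be pasted on events in $\cF_t$, so this infimum is the limit of a decreasing sequence $F_t(X(t);v_k)$. For $s<t$, use $u$ on $[s,t]$ and $v_k$ afterwards. The conditional cost of this control at time $s$ is at least $V(s,X(s))$. Now let $k\to\infty$.
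\end{proof}

We perturb the initial state by an Ornstein--Uhlenbeck semigroup $\cP_\tau$ which preserves $\mu$. For $\tau>0$, set $\cP_\tau g(x)=\E g(x^\tau)$, where
$$
x^\tau=e^{-\tau M^{-1}}x+Y,\qquad Y\sim\cN(0,\Sigma),\qquad \Sigma=M^2\big(I-e^{-2\tau M^{-1}}\big).
$$
The vector $Y$ is independent of everything else. Since $a/(1+a)\le1-e^{-a}\le a$, the eigenvalues $\sigma_i$ of $\Sigma$ satisfy
\begin{equation}\label{sigma}
\sigma_i\le2\tau m_i,\qquad \frac{m_i^2}{\sigma_i}\le1+\frac{m_i}{2\tau},\qquad m_i\le\frac{3\sigma_i}{2\tau}+\tau.
\end{equation}
On $H_N$ we use the same notation, with $\Pi_NY$ in place of $Y$. There the generator is
$$
\cG g=\sum_{i\le N}\big(m_i\partial_i^2g-m_i^{-1}x_i\partial_ig\big).
$$

\begin{lemma}\label{lm-gauss}
Let $g\in C^2(H_N)$ with $|g_x|\le L$ and $\|g_{xx}\|\le L$. Let $\lambda,\tau>0$, and let $x$ have law $\mu_N$. Then
$$
\E\exp\big(\lambda\,\cG g(x)\big)\le\cC_\lambda,\qquad
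\E\exp\big(\tau^{-1/2}\big|B\big(g_x(x^\tau)-g_x(x)\big)\big|\big)\le\cC.
$$
The constants depend only on $L$ and $M$, and the first also on $\lambda$.
\end{lemma}

The proof is in the Appendix.

For a probability measure $\rho$ on $H_N$, let $\Ent(\rho)\ge0$ be its entropy relative to $\mu_N$. It is weakly lower semicontinuous, and
\begin{equation}\label{DV}
\int\varphi\,d\rho\le\Ent(\rho)+\log\int e^\varphi d\mu_N .
\end{equation}
Let $\rho\cP_\tau$ be the law of $x^\tau$ when $x$ has law $\rho$. Let $\cW$ be the quadratic Wasserstein distance for the metric $|B^{-1}(x-y)|$ on $H_N$. In the coordinates $B^{-1}x$, the operator $\cG$ is $\Delta-\nabla\Psi\cdot\nabla$ with $\Psi$ convex, and $\mu_N$ has density proportional to $e^{-\Psi}$. Hence $\tau\mapsto\rho\cP_\tau$ is the gradient flow of $\Ent$ for $\cW$. We need the following two consequences \cite[Theorems 11.1.4 and 11.2.8]{AGS}.

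\begin{lemma}\label{lm-evi}
Let $\rho$ and $\rho'$ have finite second moments. Then $\cW(\rho\cP_\tau,\rho'\cP_\tau)\le\cW(\rho,\rho')$. If $\Ent(\rho')<\infty$, then
$$
\tfrac12\cW^2(\rho\cP_\tau,\rho')\le\tfrac12\cW^2(\rho,\rho')+\tau\big(\Ent(\rho')-\Ent(\rho\cP_\tau)\big).
$$
\end{lemma}

\subsection{Regular families of nearly optimal controls}

Let $z:[0,T]\times\Omega\times H\to H$ be bounded, measurable, and adapted for each $x$. It defines a family of controls $u(\cdot,x)=Bz(\cdot,x)$. Put
$$
X(t)=x+M\int_0^tz(s,x)ds,\qquad \widehat X(t)=x^\tau+M\int_0^tz(s,x)ds.
$$
Thus $\widehat X$ starts from the perturbed state but uses the control chosen for $x$. We write $\bE$ and $\bP$ when $\omega$, $x$ and $Y$ are independent and $x$ has law $\mu$.

\begin{definition}
The family is $(K_0,\e)$-regular if $|z|\le K_0$ and, for all $\tau\in(0,1]$,
\begin{align}
\int\big(\cJ(x;u(\cdot,x))-V(0,x)\big)\mu(dx)&\le\e,\label{r1}\\
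\bE\big(h(\widehat X(T))-h(X(T))\big)&\le K_0\tau+\e,\label{r2}\\
\bE\big|B\big(h_x(\widehat X(T))-h_x(X(T))\big)\big|&\le K_0\sqrt\tau+\e.\label{r3}
\end{align}
\end{definition}

\begin{proposition}\label{pr-reg}
There is a constant $K_0$, depending only on $L$, $T$ and $M$, such that a $(K_0,\e)$-regular family exists for every $\e>0$.
\end{proposition}

\begin{proof}
{\bf Step 1.} We solve a discrete problem exactly. Fix $N$, and put $n=2^N$, $\Delta=T/n$ and $g=h|_{H_N}$. On $H_N$, define $v_n=g$ and, for $k=n,\dots,1$,
\begin{equation}\label{discrete}
\bar v_k=\E_{(k-1)\Delta}v_k,\qquad
v_{k-1}(x)=\min_{y\in H_N}\Big(\frac{|B^{-1}(y-x)|^2}{2\Delta}+\bar v_k(y)\Big).
\end{equation}
These functions are $L$-Lipschitz. Hence the minimum is attained, and every minimizer satisfies $|M^{-1}(y-x)|\le L\Delta$.

A measurable choice of minimizers gives trajectories $X_0=x,X_1,\dots,X_n$, where $X_k$ is a measurable function of $x$ and of the path up to time $(k-1)\Delta$. For $x\in H$, take the trajectory starting from $\Pi_Nx$ and set
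$$
z(t,x)=\Delta^{-1}M^{-1}(X_k-X_{k-1}),\qquad (k-1)\Delta\le t<k\Delta.
$$
Then $|z|\le L$. By \eqref{discrete}, $u(\cdot,x)$ minimizes $\cJ(\Pi_Nx;\cdot)$ among adapted $H_N$-valued step controls on this grid, and the minimum is $v_0(\Pi_Nx)$. These classes of controls increase with $N$, and their union is dense in $\cU$. Therefore $\cJ(x;u(\cdot,x))\to V(0,x)$ as $N\to\infty$, for every $x$. Dominated convergence gives \eqref{r1} for large $N$.

\smallskip

{\bf Step 2.} Let $\rho_k(\omega)$ be the image of $\mu_N$ under $x\mapsto X_k(\omega,x)$. We prove that
\begin{equation}\label{entropy}
\E\Ent(\rho_n)\le\cC,\quad\text{uniformly in }N.
\end{equation}
Put $\tilde\rho_k=\rho_k\cP_{k\tau/n}$, so that $\tilde\rho_0=\mu_N$. Apply the second inequality of Lemma \ref{lm-evi}, with time $\tau/n$, to $\rho=\rho_k\cP_{(k-1)\tau/n}$ and $\rho'=\tilde\rho_{k-1}$. Then use the first inequality. By induction the entropies $\Ent(\tilde\rho_k)$ are finite, and
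$$
\tfrac12\cW^2(\tilde\rho_{k-1},\tilde\rho_k)\le\tfrac12\cW^2(\rho_{k-1},\rho_k)+\frac\tau n\big(\Ent(\tilde\rho_{k-1})-\Ent(\tilde\rho_k)\big).
$$
For fixed $\omega$, integrating \eqref{discrete} against an optimal coupling gives
$$
\int v_{k-1}\,d\tilde\rho_{k-1}\le\frac{\cW^2(\tilde\rho_{k-1},\tilde\rho_k)}{2\Delta}+\int\bar v_k\,d\tilde\rho_k.
$$
Since $\tilde\rho_k$ is $\cF_{(k-1)\Delta}$-measurable, the last integral has the same expectation as $\int v_k\,d\tilde\rho_k$. Summing over $k$, we obtain
$$
\int v_0\,d\mu_N\le\E\Big(\sum_{k=1}^n\frac{\cW^2(\rho_{k-1},\rho_k)}{2\Delta}+\int\cP_\tau g\,d\rho_n-\frac\tau T\Ent(\rho_n\cP_\tau)\Big).
$$
On the other hand, $v_0$ is the cost of the trajectories $X_k$, and $(X_{k-1},X_k)$ is a coupling of $\rho_{k-1}$ and $\rho_k$. Thus
$$
\int v_0\,d\mu_N\ge\E\Big(\sum_{k=1}^n\frac{\cW^2(\rho_{k-1},\rho_k)}{2\Delta}+\int g\,d\rho_n\Big).
$$
Consequently
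$$
\E\Ent(\rho_n\cP_\tau)\le\frac T\tau\,\E\int(\cP_\tau g-g)\,d\rho_n.
$$
Now $\cP_\tau g-g=\int_0^\tau\cP_s\cG g\,ds$. The function $\cG g$ is continuous with linear growth, and $X_n-x$ is bounded. Letting $\tau\downarrow0$ and using Fatou's lemma, we find
$$
\E\Ent(\rho_n)\le T\,\E\int\cG g\,d\rho_n<\infty.
$$
By \eqref{DV} with $\varphi=2T\cG g$ and Lemma \ref{lm-gauss}, the middle term is at most $\frac12\E\Ent(\rho_n)+\cC$. This proves \eqref{entropy}.

\smallskip

{\bf Step 3.} We verify \eqref{r2} and \eqref{r3}. Apply \eqref{DV}, with $\rho=\rho_n$, to the functions
$$
\varphi_1=\tau^{-1}(\cP_\tau g-g),\qquad \varphi_2(x)=\tau^{-1/2}\,\E_Y\big|B\big(g_x(x^\tau)-g_x(x)\big)\big|,
$$
where $\E_Y$ integrates over $Y$ only. By Jensen's inequality, the invariance of $\mu_N$ and Lemma \ref{lm-gauss}, we have $\int e^{\varphi_i}d\mu_N\le\cC$ for $i=1,2$. Hence \eqref{entropy} gives
\begin{equation}\label{phi}
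\E\int\varphi_i\,d\rho_n\le\cC,\qquad i=1,2.
\end{equation}
Put $X(T)^\tau=e^{-\tau M^{-1}}X(T)+Y$. Since $\|M(I-e^{-\tau M^{-1}})\|\le\tau$, we have
$$
|\widehat X(T)-X(T)^\tau|\le LT\tau.
$$
Given $\omega$, the law of $\Pi_NX(T)$ is $\rho_n$. Both $(I-\Pi_N)X(T)$ and $(I-\Pi_N)X(T)^\tau$ have the law of $(I-\Pi_N)x$. Also $g_x=\Pi_Nh_x$ on $H_N$, and $|B(I-\Pi_N)h_x|\le L\sqrt{m_{N+1}}$. So \eqref{phi} gives \eqref{r2} and \eqref{r3}, with $\e$ replaced by
$$
\cC\Big(\sqrt{m_{N+1}}+\int|x-\Pi_Nx|\,\mu(dx)\Big).
$$
This quantity does not depend on $\tau$ and tends to zero as $N\to\infty$.
\end{proof}

\subsection{Comparison of two regular families}

\begin{proposition}\label{pr-comp}
Let $u$ and $u'$ be $(K_0,\e)$-regular families with $\e\le2^{-16}$. Then
$$
\bE\int_0^T|u-u'|^2dt\le\frac{\cC}{\log(1/\e)},
$$
where $\cC$ depends only on $K_0$, $L$, $T$ and $M$.
\end{proposition}

\begin{proof}
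A prime marks objects belonging to the second family. For each $x$, we take continuous versions of the martingales $p$ and $p'$ of Lemma \ref{lm-pmp}. Put $\delta(t)=\int_0^t(u-u')ds$, so that
$$
X-X'=\widehat X-\widehat X'=B\delta.
$$
In Steps 1 and 2 we fix $r\in[\sqrt\e,1]$ and take $\tau=r^2$.

\smallskip

{\bf Step 1.} We introduce two nonnegative supermartingales. Fix $x$. Write $F_t=F_t(\cdot;u(\cdot,x))$, and let $\nu_t$ be the law of $\widehat X(t)$ when only $Y$ varies. This is a Gaussian measure with covariance $\Sigma$. Set
$$
G_t=\int\big(F_t-V(t,\cdot)\big)d\nu_t,\qquad
R_t=\E_t\E_Y\big|B\big(h_x(\widehat X(T))-h_x(X(T))\big)\big|.
$$
For fixed $Y$, the process $\frac12\int_0^t|u|^2ds+F_t(\widehat X(t))$ is a martingale. By Lemma \ref{lm-dpp}, $G$ is therefore a nonnegative supermartingale. The process $R$ is a nonnegative martingale.

Since $x^\tau$ has law $\mu$, \eqref{r1}--\eqref{r3} give
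\begin{equation}\label{GR}
\int G_0\,d\mu\le2\e+K_0\tau\le\cC r^2,\qquad \int R_0\,d\mu\le\cC r.
\end{equation}
Moreover, $(F_t)_x(\widehat X(t))=\E_th_x(\widehat X(T))$, and so
\begin{equation}\label{pR}
\Big|B\Big(p(t)+\int(F_t)_x\,d\nu_t\Big)\Big|\le R_t.
\end{equation}

\smallskip

{\bf Step 2.} We prove that, for fixed $x$ and $t$, almost surely on $\{|\delta(t)|\le r\}$,
\begin{equation}\label{key}
|B(p(t)-p'(t))|\le\cC r+\cC\,\frac{G_t+G_t'}r+R_t+R_t'.
\end{equation}
We omit the index $t$. The means of $\nu$ and $\nu'$ differ by $Mw$, where $w=\int_0^t(z-z')ds$ and $Bw=\delta(t)$. By \eqref{sigma},
$$
|\Sigma^{-1/2}Mw|^2\le|w|^2+\frac{|Bw|^2}{2\tau}\le4K_0^2T^2+\frac12.
$$
By the Cameron--Martin formula, the minimum $\nu\wedge\nu'$ has total mass at least $c_0>0$, where $c_0$ depends only on $K_0T$.

Put $D=F-F'$. Both $F$ and $F'$ dominate $V$, so $|D|\le(F-V)+(F'-V)$. Hence
\begin{equation}\label{overlap}
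\int|D|\,d(\nu\wedge\nu')\le G+G'.
\end{equation}
Let $k=\int D_x\,d\nu$. Let $\ell$ be the affine function with gradient $k$ and with $\int\ell\,d\nu=\int D\,d\nu$. Two applications of the Gaussian Poincar\'e inequality give
$$
\int|D-\ell|^2d\nu\le\int|\Sigma^{1/2}(D_x-k)|^2d\nu\le\int\|\Sigma^{1/2}D_{xx}\Sigma^{1/2}\|_\HS^2\,d\nu\le4L^2\sum_i\sigma_i^2\le\cC\tau^2.
$$
The third inequality uses $\sigma_i\sigma_j\le(\sigma_i^2+\sigma_j^2)/2$. The last uses \eqref{sigma} and $\sum_im_i^2<\infty$.

Under $\nu$, the function $\ell$ is Gaussian with standard deviation $\varsigma=|\Sigma^{1/2}k|$. Thus $\nu(|\ell|<c_0\varsigma/2)\le c_0/2$, and so $\int|\ell|\,d(\nu\wedge\nu')\ge c_0^2\varsigma/4$. Together with \eqref{overlap}, this gives $\varsigma\le\cC(G+G'+\tau)$. By the last inequality in \eqref{sigma} and $|k|\le2L$,
$$
|Bk|\le\cC\big(\varsigma/r+r\big)\le\cC r+\cC(G+G')/r.
$$
Finally, $\big|\int F'_x\,d\nu-\int F'_x\,d\nu'\big|\le L|B\delta(t)|\le\cC r$. Using \eqref{pR} for both families, we obtain \eqref{key}.

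Let $\Lambda_r$ be $r^{-1}$ times the supremum of the right side of \eqref{key} over rational $t$. By continuity, $\bP$-almost surely,
\begin{equation}\label{Lip}
|B(p(t)-p'(t))|\le r\Lambda_r\quad\text{for all $t$ with }|\delta(t)|<r.
\end{equation}
Apply the maximal inequality for nonnegative supermartingales for each $x$, and integrate using \eqref{GR}. This gives
\begin{equation}\label{weak}
\bP(\Lambda_r\ge\lambda)\le\cC/\lambda,\qquad \lambda>0,
\end{equation}
uniformly in $r\in[\sqrt\e,1]$.

\smallskip

{\bf Step 3.} We show that $\delta$ is unlikely to cross many dyadic scales. By Lemma \ref{lm-pmp} and \eqref{r1},
\begin{equation}\label{ode}
\dot\delta=B(p-p')+e,\qquad \bE\int_0^T|e|^2dt\le\cC\e.
\end{equation}
Put $n=\lfloor\frac18\log_2(1/\e)\rfloor$ and $r_k=2^k\e^{1/4}$ for $0\le k\le n$. Then $\sqrt\e\le r_k\le\e^{1/8}$. Outside an event of probability at most $\cC\e^{1/4}$, we have $\int_0^T|e|dt\le r_0/2$.

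Suppose that this bound holds and that $|\delta|$ reaches $r_n$. Let $\theta_k$ be the first time at which $|\delta|=r_k$. By \eqref{Lip} and \eqref{ode},
$$
\frac{r_k}2\le r_k\Lambda_{r_k}(\theta_k-\theta_{k-1})+\frac{r_k}4,\qquad 1\le k\le n.
$$
At least $n/2$ of the differences $\theta_k-\theta_{k-1}$ are at most $2T/n$. For these indices, $\Lambda_{r_k}\ge n/(8T)$. By \eqref{weak}, the expected number of indices with $\Lambda_{r_k}\ge n/(8T)$ is at most $\cC$. Markov's inequality yields
$$
\bP\Big(\sup_t|\delta(t)|\ge\e^{1/8}\Big)\le\cC\e^{1/4}+\cC/n.
$$
Since $\delta$ is bounded, $\bE|X(T)-X'(T)|^2\le\cC/\log(1/\e)$. Now $|p(t)-p'(t)|\le L\,\E_t|X(T)-X'(T)|$, and \eqref{ode} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-ex}]
{\bf Step 1: Existence.} Let $K_0$ be the constant of Proposition \ref{pr-reg} for $L+1$ in place of $L$. By Propositions \ref{pr-reg} and \ref{pr-comp}, there is a bounded family $\bar u$ such that every sequence of $(K_0,\e)$-regular families with $\e\to0$ converges to $\bar u$ in $L^2(\mu;\cU)$. Along a subsequence, for $\mu$-almost every $x$, the controls converge in $\cU$ and their costs converge to $V(0,x)$. Since $\cJ(x;\cdot)$ is continuous, $\bar u(\cdot,x)$ is optimal. Write $\overline X$ for its state.

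\smallskip

{\bf Step 2: Uniqueness.} Fix a bounded $\cF_T$-measurable $\eta$ with values in $H$. For small $\theta>0$, let $u^\theta$ be a $(K_0,\theta^2)$-regular family for the terminal cost $h+\theta\langle\eta,\cdot\rangle$, with states $X^\theta$. Let $\gamma_\theta(x)\ge0$ be the excess of its perturbed cost over the perturbed value. Then $\int\gamma_\theta\,d\mu\le\theta^2$.

Let $\tilde u$ be any optimal control of the original problem at $x$, with state $\widetilde X$. Using it as a competitor in the perturbed problem gives
\begin{equation}\label{uniq}
\cJ(x;u^\theta(\cdot,x))-V(0,x)+\theta\,\E\langle\eta,X^\theta(T)-\widetilde X(T)\rangle\le\gamma_\theta(x).
\end{equation}
The choice $\tilde u=\bar u(\cdot,x)$ shows that $u^\theta$ satisfies \eqref{r1} for $h$, with $\e=\cC\theta$. The linear perturbation does not affect \eqref{r3}. It does not affect \eqref{r2} either, because $\bE\langle\eta,x^\tau-x\rangle=0$. Therefore $u^\theta\to\bar u$ in $L^2(\mu;\cU)$.

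Choose $\theta\downarrow0$ along a sequence such that $u^\theta(\cdot,x)\to\bar u(\cdot,x)$ and $\gamma_\theta(x)/\theta\to0$ for $\mu$-almost every $x$. For these $x$ and every optimal $\tilde u$, \eqref{uniq} gives
$$
\E\langle\eta,\overline X(T)-\widetilde X(T)\rangle\le0.
$$
Let $\eta$ run through a countable set of bounded random variables which is dense in $L^2_{\cF_T}(\Omega;H)$. We obtain $\widetilde X(T)=\overline X(T)$. Lemma \ref{lm-pmp} now gives uniqueness, both in the reduced problem \eqref{reduced} and in the original one.

The density statement follows because $x_0$ is in the support of $\cN(x_0,M^2)$.
\end{proof}

\section{Nonexistence of optimal controls for Problem (OP)}\label{sec-non}

\subsection{A criterion for nonexistence at every initial state}

Here $S(\cdot)$ is an arbitrary $C_0$-semigroup. We use the following condition on the pair $(A,B)$.

\smallskip

{\bf (S3)} {\it There are times $0<T_1<t_\infty<\dots<t_2<t_1<T$ with $t_j\to t_\infty$, an orthonormal sequence $\{e_j\}$ in $H$, and positive numbers $\alpha_j$ with $\sum_j\alpha_j^2<\infty$, which have the following properties. Put
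$$
w_j(t)=\alpha_j^2|B^*S(T-t)^*e_j|^2,\qquad \Theta(t)=\sum_{j:\,t_j<t}\int_{t_j}^tw_j(s)ds,\qquad \Theta_j=\Theta(t_j).
$$
Then:

i) for each $t$, the vectors $B^*S(T-t)^*e_j$, $j\ge1$, are mutually orthogonal;

ii) $\Theta_j>0$ and $\int_0^{t_j}w_j(t)dt\le\Theta_j/8$ for every $j$;

iii) for some $C_0>0$ and all $y\in H$,}
$$
\sum_{j\ge1}\frac{\alpha_j^2\langle e_j,S(T-T_1)y\rangle^2}{\Theta_{j+1}^2}\le C_0|y|^2.
$$

Since $\Theta_j$ involves only indices larger than $j$, we may discard finitely many indices. So it suffices to check ii) for large $j$, and iii) for a tail of the series.

\begin{theorem}\label{th-non}
Let {\bf (S3)} hold. For every $b$, there are $\kappa>0$ and $\cF_T$-measurable $H$-valued random variables $\eta$ and $\xi$, with $\eta$ bounded and $\xi$ square integrable, such that for
\begin{equation}\label{bad}
h(x)=-\sqrt{\kappa^2+\langle\eta,x-\xi\rangle^2},
\end{equation}
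{\bf Problem (OP)} has no optimal control for any initial state $x\in H$.
\end{theorem}

\begin{remark}
The function \eqref{bad} satisfies {\bf (S1)}, and its derivatives of every positive order are bounded. It is weakly continuous in $x$, so the deterministic problem obtained by fixing $\omega$ always has a solution. The obstruction is adaptedness. The cost rewards an early choice between $\eta$ and $-\eta$. In the construction below, such a choice can be made at each time $t_j$, but not at $t_\infty$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th-non}]
We may assume that $b=0$. The proof has five steps.

\smallskip

{\bf Step 1.} We construct the cost. Put $t_0=T$. Choose $s_j\in(t_{j+1},t_j)$ for $j\ge0$, so close to $t_j$ that
\begin{equation}\label{sj}
\Theta(s_j)\ge\Theta_j/2,\qquad \int_{s_j}^{t_j}w_j\,dt\le2^{-j-4}\Theta_{j+1},\qquad j\ge1.
\end{equation}
Define
$$
\chi_j=\operatorname{sgn}\big(W^1(t_j)-W^1(s_j)\big),\qquad \pi_j=\chi_0\chi_1\cdots\chi_{j-1},\qquad \eta=\sum_{j\ge1}\alpha_j\pi_je_j,\qquad \kappa=\Theta_1/4.
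$$
The $\chi_j$ are independent symmetric signs. Note that $\pi_j$ depends only on increments after $t_j$, whereas $\pi_j\pi_i$ is $\cF_{t_j}$-measurable for $i>j$.

Fix $r>0$ with $8C_0r^2\le1/16$. By Lemma \ref{lm-pmp}, every optimal control for a cost \eqref{bad} is bounded by a constant which does not depend on $x$ or $\xi$. Choose $T_0\in(0,T_1)$ such that
$$
\Big|\int_{T_0}^{T_1}S(T_1-t)Bu(t)dt\Big|\le r/2
$$
for all controls with this bound. Let $\xi_0$ be a square integrable function of $W^1(T_1)-W^1(T_0)$ which takes each value in a countable dense subset of $H$ with positive probability. Set $\xi=S(T-T_1)\xi_0$.

\smallskip

{\bf Step 2.} We pass to a scalar maximization problem. Suppose that $(\overline X,\bar u)$ is an optimal pair for some $x$. Since $\xi_0$ is independent of $\cF_{T_0}$, the event
$$
\Omega_0=\big\{|\overline X(T_1)-\xi_0|\le r\big\}\supset\big\{|S(T_1-T_0)\overline X(T_0)-\xi_0|\le r/2\big\}
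$$
has positive probability. It belongs to $\cF_{T_1}$. Let $\E^0$ and $|\cdot|_2$ be the expectation and the $L^2$ norm under $\Prob(\cdot\,|\Omega_0)$. This conditioning does not change $\E_t$ for $t\ge T_1$. Put
$$
g_j=\alpha_j\big\langle e_j,S(T-T_1)(\overline X(T_1)-\xi_0)\big\rangle,\qquad \varrho_j=\frac{8|g_j|_2^2}{\Theta_{j+1}^2}+2^{-j-4}.
$$
Then $\sum_j|g_j|_2<\infty$ by the Cauchy--Schwarz and Bessel inequalities. By iii),
\begin{equation}\label{rho}
\sum_{j\ge1}\varrho_j\le\frac18.
\end{equation}

Let $v(t)=B^*S(T-t)^*\eta$. For a control $u$ on $[T_1,T]$ and an $\cF_T$-measurable $\zeta$ with $|\zeta|\le1$, define
$$
I(u,\zeta)=\E^0\Big[\frac12\int_{T_1}^T|u|^2dt-\zeta\Big(\sum_j\pi_jg_j+\int_{T_1}^T\langle v,u\rangle dt\Big)-\kappa\sqrt{1-\zeta^2}\Big].
$$
We have $\sqrt{\kappa^2+y^2}=\max_{|\zeta|\le1}\big(\zeta y+\kappa\sqrt{1-\zeta^2}\big)$. Hence $\min_\zeta I(u,\zeta)$ is the remaining cost on $\Omega_0$. The control $\bar u$ minimizes it, since otherwise we could improve $\bar u$ on $[T_1,T]\times\Omega_0$. Thus $I$ has a minimizer $(\bar u,\zeta)$.

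For fixed $\zeta$, the minimum over $u$ is attained at $u(t)=\E_t(\zeta v(t))$. By i), it equals $-D(\zeta)/2$, where
\begin{equation}\label{dual}
D(\zeta)=\sum_{j\ge1}\Big(\int_{T_1}^Tw_j(t)f_j(t)dt+2\E^0(\zeta\pi_jg_j)\Big)+2\kappa\,\E^0\sqrt{1-\zeta^2}
\end{equation}
and $f_j(t)=|\E_t(\zeta\pi_j)|_2^2$. So $D$ has a maximizer. From now on, $\zeta$ denotes this maximizer.

\smallskip

{\bf Step 3.} We estimate the terms of \eqref{dual}. Each $f_j$ is continuous, nondecreasing, and at most $1$. For $t>t_\infty$, the values $f_j(t)$ agree for all $j$ with $t_j\le t$. Call this common value $f(t)$. The function $f$ is continuous and nondecreasing, and
\begin{equation}\label{zero}
\lim_{j\to\infty}f(t_j)=0.
\end{equation}
Indeed, $\zeta$ is an $L^2$ limit of random variables $\zeta_N$ which depend only on $\cF_{t_\infty}$ and on the increments after $t_N$. For $j>N$, the product $\pi_j$ contains the factor $\chi_N$, which is independent of $\zeta_N$, $\cF_{t_j}$ and the other signs jointly. Hence $\E_{t_j}(\zeta_N\pi_j)=0$, and \eqref{zero} follows.

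Put $d_j=f(t_j)-f(s_j)$. The variables $1$ and $\chi_j$ are conditionally orthonormal given $\cF_{s_j}$. Bessel's inequality for $\E_{t_j}(\zeta\pi_j)$ gives
$$
f_j(s_j)+f_{j+1}(s_j)\le f_j(t_j).
$$
Since $f_{j+1}(s_j)=f(s_j)$, it follows that $f_j(t)\le d_j$ for $T_1\le t\le s_j$. As $g_j$ is $\cF_{T_1}$-measurable, also $|\E^0(\zeta\pi_jg_j)|\le\sqrt{d_j}\,|g_j|_2$.

Now use ii), \eqref{sj} and $2\sqrt{d_j}\,|g_j|_2\le d_j\Theta_j/8+8|g_j|_2^2/\Theta_j$. We get
\begin{equation}\label{Rj}
R_j:=\int_{T_1}^{t_j}w_jf_j\,dt+2\E^0(\zeta\pi_jg_j)\le\frac14\Theta_jd_j+\Theta_{j+1}\varrho_j.
\end{equation}
The $j$th term of the series in \eqref{dual} is $\int_{t_j}^Tw_jf\,dt+R_j$.

\smallskip

{\bf Step 4.} We prove that $f(t_1)\le1/4$, by comparing $\zeta$ with competitors in which the early increments are frozen.

Fix $1\le k<N$. Write $\zeta=Z(\omega^0,\omega^-,\omega^+)$, where the three arguments are the increments of $W$ on $[0,T_1]$, $[T_1,t_k]$ and $[t_k,T]$. Let $\widetilde\omega^+$ be obtained from $\omega^+$ by multiplying the increments on $[s_{k-1},t_{k-1}]$ by the sign $\chi_k\cdots\chi_{N-1}$. This sign is a function of $\omega^-$. Therefore $\widetilde\omega^+$ is a Brownian motion independent of $\cF_{t_k}$, and together with $\cF_{t_k}$ it generates the same filtration as $\omega^+$.

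For a fixed path $y$, set
$$
\zeta^y=Z(\omega^0,y,\widetilde\omega^+).
$$
Then $D(\zeta^y)\le D(\zeta)$. We shall average this inequality over $y$ with respect to the law $\mathbb Q$ of $\omega^-$. Under this averaging, $(\omega^0,y,\widetilde\omega^+)$ has the same law as $(\omega^0,\omega^-,\omega^+)$.

For $j\le k$, let $\widetilde\pi_j$ be the product $\pi_j$ computed from $\widetilde\omega^+$. Then
\begin{equation}\label{signs}
\pi_j=\widetilde\pi_j\quad(j<k),\qquad \pi_j=\widetilde\pi_k\,\chi_j\cdots\chi_{N-1}\quad(k\le j<N).
\end{equation}
Moreover,
\begin{equation}\label{resample}
\int|\E_t(\zeta^y\widetilde\pi_j)|_2^2\,\mathbb Q(dy)=f_j(t\vee t_k),\qquad j\le k,\quad T_1\le t\le T.
\end{equation}
For $t\ge t_k$, this follows from the equality of laws. For $t<t_k$, note that $\E_{t_k}(\zeta^y\widetilde\pi_j)$ is a function of $(\omega^0,y)$ alone, and so is $\cF_{T_1}$-measurable.

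We compare the average of $D(\zeta^y)$ with $D(\zeta)$ term by term. The last term of \eqref{dual} is unchanged.
\begin{itemize}
\item If $j<k$, the linear term is unchanged. By \eqref{resample}, the quadratic term does not decrease.
\item If $k\le j<N$, the sign $\chi_j\cdots\chi_{N-1}$ is $\cF_{t_j}$-measurable, has mean zero, and is independent of $(\omega^0,\widetilde\omega^+)$. By \eqref{signs}, the linear term vanishes. By \eqref{signs} and \eqref{resample}, the quadratic term is at least $\int_{t_j}^Tw_j(t)f(t\vee t_k)dt$.
\item The terms with $j\ge N$ add up to at least $-2\sum_{j\ge N}|g_j|_2$.
\end{itemize}
Letting $N\to\infty$, we find
$$
I_k:=\sum_{j\ge k}\int_{t_j}^{t_k}w_j(t)\big(f(t_k)-f(t)\big)dt\le\sum_{j\ge k}R_j.
$$
By Fubini's theorem, $I_k=\int_{t_\infty}^{t_k}\Theta\,df$. Hence \eqref{sj} gives $I_k\ge\frac12\sum_{j\ge k}\Theta_jd_j$. So the first terms on the right of \eqref{Rj} add up to at most $I_k/2$, and
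$$
\sum_{j\ge k}\Theta_{j+1}\big(f(t_j)-f(t_{j+1})\big)\le I_k\le2\sum_{j\ge k}\Theta_{j+1}\varrho_j.
$$
Multiply by $1/\Theta_2$ if $k=1$, and by $1/\Theta_{k+1}-1/\Theta_k\ge0$ if $k\ge2$. Then sum over $k$. The multipliers with $k\le j$ add up to $1/\Theta_{j+1}$. By \eqref{zero} and \eqref{rho},
$$
f(t_1)=\sum_{j\ge1}\big(f(t_j)-f(t_{j+1})\big)\le2\sum_{j\ge1}\varrho_j\le\frac14.
$$

\smallskip

{\bf Step 5.} We derive a contradiction. Since $f\le1/4$ on $(t_\infty,t_1]$ and $f\le1$ everywhere,
$$
\sum_{j\ge1}\int_{t_j}^Tw_jf\,dt\le\Theta(T)-\frac34\Theta_1.
$$
Also $\sum_jd_j\le f(t_1)\le1/4$, so \eqref{Rj} and \eqref{rho} give $\sum_jR_j\le\frac3{16}\Theta_1$. As $2\kappa=\Theta_1/2$, we conclude that
$$
D(\zeta)\le\Theta(T)-\frac1{16}\Theta_1.
$$
On the other hand, $\pi_N\pi_j$ is an $\cF_{t_j}$-measurable sign for $j\le N$, and $\E^0(\pi_N\pi_jg_j)=0$ for $j\ne N$. Thus
$$
D(\pi_N)\ge\sum_{j\le N}\int_{t_j}^Tw_j\,dt-2|g_N|_2\longrightarrow\Theta(T)\qquad(N\to\infty).
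$$
This contradicts the maximality of $\zeta$.
\end{proof}

\begin{remark}\label{rm-ball}
Let $U\subset K$ be a closed ball centered at $0$, of radius at least $L\|B\|\sup_{t\le T}\|S(t)\|$, and restrict the controls to take values in $U$. Theorem \ref{th-ex} remains true, since its optimal controls are $U$-valued by Lemma \ref{lm-pmp}.

Theorem \ref{th-non} remains true as well. Indeed, given any control, minimize first over $\zeta$ and then over $u$, as in Step 2 but on all of $[0,T]$. This produces a $U$-valued control $\E_t(\zeta v(t))$ with no greater cost, so the constraint does not change the infimum.

If $S(\cdot)$ is contractive, $b=0$, and $h(0)$ is subtracted from \eqref{bad}, the resulting problem satisfies all three standing assumptions of \cite{LG}. Nevertheless, it has no optimal pair on $[0,T]$ to which the relationships between PMP and DPP could be applied.
\end{remark}

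\subsection{Sharpness of the exponent}

\begin{corollary}\label{cor-unitary}
Let {\bf (S2)} hold. Suppose that $M$ has an orthonormal sequence of eigenvectors $e_j$ with eigenvalues $m_j\ge cj^{-2s}$, where $0\le s<1/4$. Then {\bf (S3)} holds. Hence, for some cost \eqref{bad}, no initial state has an optimal control.
\end{corollary}

\begin{proof}
By {\bf (S2)}, $\langle B^*S(t)^*e_i,B^*S(t)^*e_j\rangle=\langle Me_i,e_j\rangle$, which gives i). Put
$$
a=\frac{1-4s}3,\qquad T_1=\frac T4,\qquad t_\infty=\frac T2,\qquad t_j=t_\infty+\frac T4j^{-a},\qquad \alpha_j^2=\frac{j^{-1-a-2s}}{m_j}.
$$
Then $\alpha_j^2\le\cC j^{-1-a}$ and $w_j\equiv j^{-1-a-2s}$. Therefore
\begin{equation}\label{Theta}
\Theta_j\ge\sum_{i\ge2j}\int_{t_{2j}}^{t_j}w_i\,dt\ge cj^{-2a-2s}.
\end{equation}
Since $a<1$, we have $\int_0^{t_j}w_j\,dt=o(\Theta_j)$, which gives ii) for large $j$. Also $\alpha_j^2/\Theta_{j+1}^2\le\cC j^{-1+3a+4s}=\cC$. So iii) follows from Bessel's inequality.
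\end{proof}

Suppose that {\bf (S2)} holds and that $B$ is compact with singular values comparable to $j^{-s}$. Then Theorem \ref{th-ex} applies if $s>1/4$, and Corollary \ref{cor-unitary} applies if $s<1/4$. Given $p>4$, the choice $1/p<s<1/4$ shows that $\cS_4$ cannot be replaced by $\cS_p$ in Theorem \ref{th-ex}, even if one asks for only one initial state with an optimal control. We do not settle the case $s=1/4$.

\section{Illustrative examples}\label{sec-exam}

Let $G\subset\mathbb R^n$ be a bounded domain with smooth boundary. Let $\Delta$ denote the Dirichlet Laplacian. By Weyl's law, the $j$th eigenvalue of $-\Delta$ is comparable to $j^{2/n}$. In all three examples the cost is \eqref{cost}, and $b$ is arbitrary.

\medskip

We first consider the Schr\"odinger equation
$$
dy=\big(i\Delta y+(-\Delta)^{-\gamma/2}u\big)dt+b(t)dW(t),\qquad \gamma\ge0,
$$
where $H=K=L^2(G;\mathbb C)$ is regarded as a real Hilbert space. Thus the force acting on the system is penalized in the Sobolev norm of order $\gamma$. Condition {\bf (S2)} holds, and the eigenvalues of $M=(-\Delta)^{-\gamma}$ are comparable to $j^{-2\gamma/n}$. The critical order is therefore $\gamma=n/4$.
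\begin{itemize}
\item If $\gamma>n/4$, then for every $h$ satisfying {\bf (S1)} there is a dense set of initial states with a unique optimal control.
\item If $\gamma<n/4$, then for some $h$ of the form \eqref{bad} no initial state has an optimal control.
\end{itemize}

\medskip

Next we consider the wave equation
$$
dy_t=(\Delta y+u)dt+b(t)dW(t),\qquad H=H_0^1(G)\times L^2(G),\quad K=L^2(G),
$$
with $n\ge1$ and the energy norm on $H$. Choose orthonormal eigenfunctions $\varphi_j$ with $-\Delta\varphi_j=\omega_j^2\varphi_j$ and $\omega_j\ge j$, and put $e_j=(0,\varphi_j)$. Then
$$
B^*S(T-t)^*e_j=\cos\big(\omega_j(T-t)\big)\varphi_j,
$$
so i) holds. Take the times from the proof of Corollary \ref{cor-unitary} with $s=0$ and $a=1/3$, and let $\alpha_j^2=j^{-4/3}$. For $i\ge2j$ and large $j$,
$$
\int_{t_{2j}}^{t_j}\cos^2\big(\omega_i(T-t)\big)dt\ge\frac{t_j-t_{2j}}2-\frac1{2\omega_i}\ge cj^{-1/3}.
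$$
Hence \eqref{Theta} holds for large $j$, and ii) and iii) follow as before. By Theorem \ref{th-non}, for some cost \eqref{bad} no initial state has an optimal control.

\medskip

Finally we consider the heat equation
$$
dy=(\Delta y+u)dt+b(t)dW(t),\qquad H=K=L^2(G),\quad n\ge3.
$$
Let $e_j$ be the eigenfunction with index $\lfloor j^{n/3}\rfloor$. These indices are distinct because $n\ge3$. The corresponding eigenvalues $\lambda_j$ of $-\Delta$ are nondecreasing, and $c_1j^{2/3}\le\lambda_j\le c_2j^{2/3}$ for some $0<c_1\le c_2$. Condition i) is clear. Choose $\ell>0$ with $6c_2\ell<c_1T$, and set
$$
\beta=3c_2\ell,\quad T_1=\frac T2,\quad t_\infty=T-\ell,\quad t_j=t_\infty+\frac\ell2j^{-1/4},\quad \alpha_j^2=\exp\big(2\lambda_j\ell-\beta j^{2/3}\big).
$$
Then $\alpha_j^2\le\exp(-c_2\ell j^{2/3})$ and
$$
w_j(t)=\exp\big(-\beta j^{2/3}+2\lambda_j(t-t_\infty)\big).
$$

There are at least $j^{1/3}$ integers $i$ in $[j+j^{1/3},j+3j^{1/3}]$. For each of them, $i^{2/3}-j^{2/3}\le2$ and $t_j-t_i\ge\delta_j:=cj^{-11/12}$. Since $\lambda_j\delta_j$ is bounded,
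$$
w_i(t)\ge e^{-2\beta}w_j(t)\ge c\,w_j(t_j),\qquad t\in[t_j-\delta_j,t_j].
$$
It follows that
$$
\Theta_j\ge cj^{-7/12}w_j(t_j),\qquad \int_0^{t_j}w_j\,dt\le\frac{w_j(t_j)}{2\lambda_j}\le\cC j^{-2/3}w_j(t_j).
$$
This gives ii) for large $j$. Since $w_j(t_j)\ge e^{-\beta j^{2/3}}$,
$$
\frac{\alpha_j^2e^{-2\lambda_j(T-T_1)}}{\Theta_{j+1}^2}\le\cC j^{7/6}\exp\big(-c_1Tj^{2/3}+2\beta(j+1)^{2/3}\big).
$$
The right side is bounded because $2\beta<c_1T$, and this gives iii). By Theorem \ref{th-non}, for some cost \eqref{bad} no initial state has an optimal control. This construction does not decide the cases $n=1,2$.

\section{Appendix}

We prove Lemma \ref{lm-gauss}. The first part is the change of variables behind Ramer's formula (see \cite{UZ}). The second is the rotation argument of Maurey and Pisier \cite{Pi}.

\begin{proof}[Proof of Lemma \ref{lm-gauss}]
{\bf Step 1.} Write $x=M\xi$, where $\xi$ is a standard Gaussian vector in $H_N$. Choose $N_0$ such that $2\lambda Lm_i\le1/2$ for $i>N_0$. Split $\xi=(\xi',\xi'')$ and $\cG=\cG'+\cG''$ according to whether $i\le N_0$ or $i>N_0$. Then
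$$
\cG'g\le L\sum_{i\le N_0}m_i+L|\xi'|,
$$
so $\E e^{2\lambda\cG'g}\le\cC_\lambda$.

Fix $\xi'$ and put $\phi(\xi'')=2\lambda\big(\partial_ig(M\xi)\big)_{N_0<i\le N}$. We have
$$
|\phi|\le2\lambda L,\quad \|\nabla\phi\|\le\frac12,\quad \|\nabla\phi\|_\HS\le2\lambda L\|M\|_\HS,\quad \operatorname{div}\phi-\langle\xi'',\phi\rangle=2\lambda\cG''g.
$$
Thus $I+\phi$ is a $C^1$ diffeomorphism. Changing variables in the Gaussian integral over $\xi''$ gives
$$
1=\E\Big(\det(I+\nabla\phi)\exp\big(-\langle\xi'',\phi\rangle-\tfrac12|\phi|^2\big)\Big).
$$
For a matrix $Q$ with $\|Q\|\le1/2$, the power series of the logarithm gives $\log\det(I+Q)\ge\operatorname{tr}Q-\|Q\|_\HS^2$. Therefore
$$
\E e^{2\lambda\cG''g}\le\exp\big(2\lambda^2L^2+4\lambda^2L^2\|M\|_\HS^2\big).
$$
The Cauchy--Schwarz inequality proves the first estimate.

\smallskip

{\bf Step 2.} Define $\theta_i\in(0,\pi/2)$ by $\cos\theta_i=e^{-\tau/m_i}$. Let $\tilde x$ be an independent copy of $x$, and put
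$$
x_i(s)=x_i\cos(s\theta_i)+\tilde x_i\sin(s\theta_i),\qquad 0\le s\le1.
$$
Then $(x(0),x(1))$ has the law of $(x,x^\tau)$. For each $s$, the vector $\dot x(s)$ is centered Gaussian and independent of $x(s)$. Its coordinates are independent, with variances
$$
\theta_i^2m_i^2\le\frac{\pi^2}4\sigma_i\le\frac{\pi^2}2\tau m_i.
$$
Given $x(s)$, the vector $\Gamma_s=\tau^{-1/2}Bg_{xx}(x(s))\dot x(s)$ is therefore centered Gaussian. Its conditional second moment is at most
$$
\frac{\pi^2}2\|Bg_{xx}(x(s))B\|_\HS^2\le\frac{\pi^2}2L^2\|M\|_\HS^2.
$$
Gaussian concentration gives $\E e^{|\Gamma_s|}\le\cC$, with a constant independent of the dimension. Since
$$
\tau^{-1/2}B\big(g_x(x(1))-g_x(x(0))\big)=\int_0^1\Gamma_s\,ds,
$$
Jensen's inequality proves the second estimate.
\end{proof}

\end{document}
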